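# An integral equation for the free-boundary of irreversible investment problems driven by elliptic jump-diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon irreversible investment when the economic shock is a non-explosive jump-diffusion on an open subset of $\mathbb R^d$, with continuous nondegenerate diffusion matrix and a finite, weakly continuous jump kernel. The marginal profit is continuous, strictly decreasing in capacity, and satisfies Inada and integrability conditions. It need not be monotone in the shock. We prove that the free-boundary is the unique positive continuous solution of one integral equation over its own sublevel sets. Candidate solutions are subject to no shape constraint and no sign constraint, although uniqueness fails for the corresponding equation at a single capacity level. This extends a theorem of Ferrari [*Ann. Appl. Probab.* **25** (2015) 150–176] on one-dimensional diffusions and supermodular profits. We also determine exactly when Ferrari's equation gives the free-boundary, and solve two non-monotone problems explicitly.

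*MSC:* 93E20, 60G40, 35R35, 91B70.
*Keywords:* integral equation, free-boundary, irreversible investment, optimal stopping, jump-diffusion, base capacity.

## 1. Introduction

This paper characterizes the free-boundary $b(\cdot)$ of the investment problem

$$\sup_\nu\ \mathbb E_x\Big\{\int_0^\infty e^{-rt}\pi(X_t,y+\nu_t)\,dt-\int_0^\infty e^{-rt}k(X_t)\,d\nu_t\Big\},\tag{1.1}$$

where $\nu$ is nondecreasing. We write $p=\partial\pi/\partial c$ for the marginal profit and $\kappa$ for the user cost associated with the price $k$. Thus $\kappa\equiv r$ when $k\equiv1$.

Ferrari [15, Theorem 3.11] treats the case in which $k\equiv1$, $X$ is a one-dimensional diffusion and $p(\cdot,c)$ is nondecreasing. He shows that $b$ is the only positive nondecreasing solution of

$$\psi(x)\int_x^{\overline x}\Big(\int_{\underline x}^z p(y,b(z))\,\psi(y)\,m(dy)\Big)\frac{s(dz)}{\psi^2(z)}=1.\tag{1.2}$$

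Here $m$ and $s$ are the speed and scale measures, and $\psi$ is the increasing fundamental solution. His proof replaces the running supremum of $b(X)$ in the Bank–El Karoui equation [4] by $b$ evaluated at the running supremum of $X$. That step needs both the order of the real line and the monotonicity of $b$.

We remove both requirements and allow jumps. Let $X$ be a nondegenerate jump-diffusion with finite jump rate on an open set $E\subseteq\mathbb R^d$. Under Assumptions 2.1 and 2.2 below, we prove in Theorem 3.6 that $b$ is the **unique positive continuous solution** of

$$\mathbb E_x\int_0^{\zeta}e^{-rt}\big[p(X_t,b(x))-\kappa(X_t)\big]\mathbf 1_{\{b(X_t)\le b(x)\}}\,dt=0,\qquad x\in E.\tag{1.3}$$

The time $\zeta$ is that of the first jump of $X$ from $\{b>b(x)\}$ into $\{b\le b(x)\}$. If there are no jumps, then $\zeta=\infty$ and only the Green kernel $G_r$ of $X$ appears:

$$\int_{\{y:\ b(y)\le b(x)\}}\big[p(y,b(x))-\kappa(y)\big]\,G_r(x,dy)=0,\qquad x\in E.\tag{1.4}$$

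Ferrari and Salminen [16] carried the method of [15] to real Lévy processes, still with monotone marginal profits. De Angelis, Federico and Ferrari [11] point out that (1.2) cannot be obtained in their model with two independent diffusions. They instead fix the capacity level and characterize the corresponding stopping boundary by a Fredholm equation. Results of this level-by-level type also appear in [9, 10], and in [12] for a mean-field game. The most general one we know is due to Christensen, Crocce, Mordecki and Salminen [8, Theorem 2.5]. It covers continuous processes in $\mathbb R^d$, assumes a Green representation of the value function, and imposes comparability conditions on the candidate sets.

The uniqueness argument in this line of work goes back to Peskir [23]. It uses a *sign constraint*, which in our notation says that $p(\cdot,c)\ge\kappa$ on the candidate stopping set. In the presence of jumps, the usual equation also contains the unknown value function (see Pham [24]).

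Equation (1.3) has $b$ as its only unknown, and we require only positivity and continuity of candidates. This cannot be proved one level at a time: without the sign constraint, the single-level equation may have infinitely many solutions (Section 4.2). Our proof uses the fact that the sublevel sets of a candidate are nested. We let the level follow the running supremum of the candidate along the path, and so recover the Bank–El Karoui equation from (1.3). There is an analogy with the passage from classical to variational solutions of the Hele-Shaw problem [18], but here no smoothness of the level sets is available.

We also prove that $b$ is continuous, by iterating a barrier argument of Caffarelli [6]. For continuity results in other settings, see [7, 19]. We do not treat degenerate diffusions, finite horizons or infinite jump activity. In particular, our theorem does not contain that of [16].

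Section 2 sets up the problem and lists the standard facts we use. Section 3 proves the continuity of $b$ and the integral equation. Section 4 recovers and sharpens Ferrari's theorem, and gives explicit solutions.

## 2. The optimal investment problem

Let $E\subseteq\mathbb R^d$ be open, not necessarily connected, and let $r>0$. For a kernel $N$ on $E$, put

$$\mathcal L\varphi=\tfrac12\operatorname{tr}(aD^2\varphi)+\mu\cdot\nabla\varphi,\qquad N\varphi(x)=\int_E\varphi(y)N(x,dy),\qquad\lambda=N1 .$$

The shock $X$ moves as the diffusion generated by $\mathcal L$. At rate $\lambda(x)$ it jumps to a point with law $N(x,\cdot)/\lambda(x)$. The successive jump times are $T_1,T_2,\dots$

**Assumption 2.1.**

1. The matrix $a$ is continuous, symmetric and positive definite, and $\mu$ is Borel and locally bounded.
2. $N$ is finite, and $N\varphi$ is continuous for every bounded continuous $\varphi$.
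3. There is no explosion: $T_j\to\infty$, and $X$ has càdlàg paths in $E$ on $[0,\infty)$.

Thus $X$ is strong Markov and quasi-left-continuous for its usual filtration $(\mathcal F_t)$. We denote the shift operators by $\theta_t$ and set $R\varphi(x)=\mathbb E_x\int_0^\infty e^{-rt}\varphi(X_t)dt$. Terms containing $e^{-r\tau}$ are zero on $\{\tau=\infty\}$.

**Assumption 2.2.**

1. The marginal profit $p:E\times(0,\infty)\to(0,\infty)$ is continuous and strictly decreasing in $c$, and $Rp(\cdot,c)$ is finite for every $c>0$.
2. The price is $k=R\kappa$, with $\kappa$ positive and continuous. The functions $k$ and $Nk$ are finite and continuous.
3. For every $x\in E$, $\lim_{c\downarrow0}p(x,c)=\infty$ and $\lim_{c\uparrow\infty}p(x,c)<\kappa(x)$.

For $\kappa\equiv r$, part 2 is automatic, and parts 1 and 3 follow from Assumptions 2.1 and 3.3 of [15]. The monotonicity Assumption 3.6 of [15] is not made.

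The timing problem associated with (1.1) and its free-boundary are

$$v(x,c)=\inf_\tau\mathbb E_x\Big\{\int_0^\tau e^{-rt}p(X_t,c)\,dt+e^{-r\tau}k(X_\tau)\Big\},\qquad b(x)=\sup\{c>0:v(x,c)=k(x)\},$$

with $\sup\emptyset=0$. It is classical that $\nu^*_t=(\sup_{s<t}b(X_s)-y)^+$ solves (1.1) when the expected profits and costs involved are finite [2, 25]. Our proofs do not use this fact.

Put $f_c(x)=f(x,c)=p(x,c)-\kappa(x)$ and

$$w_c(x):=k(x)-v(x,c)=\sup_\tau\ \mathbb E_x\Big\{-\int_0^\tau e^{-rt}f_c(X_t)\,dt\Big\}.\tag{2.1}$$

Then $0\le w_c\le k$. The map $c\mapsto w_c(x)$ is nondecreasing, and it is continuous because $|w_c-w_{c'}|\le R|f_c-f_{c'}|$. Hence $\{w_c=0\}=\{b\ge c\}$. Let $D_c$ be the first entry time of $X$ into this set.

We use three standard facts. The first is the general theory of optimal stopping [13, 14], applied to the class (D) gain process $e^{-rt}Rf_c(X_t)$.

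**(OS)** The function $w_c$ is measurable, $D_c$ is optimal in (2.1), and $w_c(X_{D_c})=0$ on $\{D_c<\infty\}$. For every stopping time $\sigma$,

$$w_c(x)\ge\mathbb E_x\Big\{-\int_0^\sigma e^{-rt}f_c(X_t)\,dt+e^{-r\sigma}w_c(X_\sigma)\Big\},$$

with equality if $\sigma\le D_c$.

The other two facts concern the motion before the first jump. Let $K\subset E$ be compact, and let $B=B_\rho(z)$ be an open ball with $\overline B\subset K$. Let $\sigma_B$ be the minimum of $T_1$ and the exit time from $B$, and put

$$H_B\varphi(x)=\mathbb E_x\{e^{-r\sigma_B}\varphi(X_{\sigma_B});\ \sigma_B<T_1\}.$$

The constants $C$ below do not depend on $B$ or $\varphi$.

**(K)** (Krylov [21, Chapter 2].) For $x\in B$,

$$\mathbb E_x\int_0^{\sigma_B}|\varphi(X_t)|\,dt\le C\rho\,\|\varphi\|_{L^d(B)}.$$

Moreover, Itô's formula holds before $\sigma_B$ for functions in $W^{2,q}(B)$ with $q>d$.

It follows that $\mathbb E_x\sigma_B\le C\rho^2$ and, by the Markov property, that $\mathbb E_x\sigma_B^2\le C\rho^4$. It also follows that $X$ spends zero time in any Lebesgue-null set.

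**(H)** (Krylov–Safonov.) If $\varphi\ge0$ is bounded and measurable on $\partial B$, then $H_B\varphi$ is continuous in $B$, and $H_B\varphi\le C\,H_B\varphi(z)$ on $B_{\rho/2}(z)$.

For continuous $\varphi$, this is [17, Corollaries 9.18, 9.24 and 9.25] for the equation $\mathcal Lh=(r+\lambda)h$. Those estimates compare the exit measures from different starting points, so they extend to measurable $\varphi$.

## 3. The free-boundary and its integral equation

Assumptions 2.1 and 2.2 are in force throughout this section.

### 3.1. Continuity of the free-boundary

Set $g_c=f_c-Nw_c$. This function is locally bounded, since $0\le Nw_c\le Nk$. Compensating the first jump in (OS) gives, for $x\in B$ and stopping times $\sigma\le\sigma_B$,

$$w_c(x)\ge\mathbb E_x\Big\{-\int_0^\sigma e^{-rt}g_c(X_t)\,dt+e^{-r\sigma}w_c(X_\sigma)\mathbf 1_{\{\sigma<T_1\}}\Big\},\tag{3.1}$$

with equality if also $\sigma\le D_c$.

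**Lemma 3.1.** *The functions $w_c$ and $g_c$ are continuous. If $w_c(z)=0$, then $g_c(z)\ge0$ and $w_c(x)=O(|x-z|^2)$ as $x\to z$.*

*Proof.* Let $B=B_\rho(z)$ with $\rho$ small. Taking $\sigma=\sigma_B$ in (3.1) gives $w_c\ge H_Bw_c-C\rho^2$ in $B$. Taking $\sigma=\sigma_B\wedge D_c$ and using $w_c(X_{D_c})=0$ gives $w_c\le H_Bw_c+C\rho^2$.

By (H), $\limsup_{x\to z}|w_c(x)-w_c(z)|\le2C\rho^2$ for all small $\rho$. So $w_c$ is continuous. If $w_c(z)=0$, then $H_Bw_c(z)\le C\rho^2$, and (H) gives $w_c\le C'\rho^2$ on $B_{\rho/2}(z)$.

The functions $w_c$ and $k-w_c$ are continuous and nonnegative, so $Nw_c$ and $N(k-w_c)$ are lower semicontinuous. Their sum $Nk$ is continuous. Hence both are continuous, and so is $g_c$.

Finally, if $g_c(z)<0$, then (3.1) with $\sigma=\sigma_B$ and $B$ small gives $w_c(z)>0$. ∎

The next lemma is a probabilistic form of a barrier argument from the theory of the obstacle problem [6].

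**Lemma 3.2.** *For each compact $K\subset E$ there is $\varepsilon_0>0$ with the following property. Let $B=B_\rho(z)$ with $\overline B\subset K$, let $\delta>0$, and let $h=\alpha_1w_{c_1}-\alpha_0w_{c_0}$ with $\alpha_0,\alpha_1\ge0$. If*

$$\alpha_0g_{c_0}-\alpha_1g_{c_1}\ge\delta\ \text{ in }B\qquad\text{and}\qquad h\ge-\varepsilon_0\delta\rho^2\ \text{ on }\partial B,$$

*then $h(z)\ge0$.*

*Proof.* Put $q(x)=|x-z|^2$. Choose $\varepsilon_0$ so that $\varepsilon_0\mathcal Lq\le1$ on $K$ for all $z\in K$. Let $\sigma=\sigma_B\wedge D_{c_0}$.

On $\{\sigma<T_1\}$, either $w_{c_0}(X_\sigma)=0$ or $X_\sigma\in\partial B$. In both cases $h(X_\sigma)\ge-\varepsilon_0\delta\,q(X_\sigma)$. We apply (3.1) at the level $c_1$, and with equality at the level $c_0$, to get

$$h(z)\ge\delta\,\mathbb E_z\int_0^\sigma e^{-rt}dt-\varepsilon_0\delta\,\mathbb E_z\{e^{-r\sigma}q(X_\sigma);\ \sigma<T_1\}.$$

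By Dynkin's formula, the last expectation equals $\mathbb E_z\int_0^\sigma e^{-rt}(\mathcal Lq-(r+\lambda)q)(X_t)\,dt$. Hence $h(z)\ge0$. ∎

**Proposition 3.3.** *The free-boundary $b$ is a continuous function from $E$ to $(0,\infty)$.*

*Proof.* Fix $x_0\in E$. For large $c$ we have $g_c(x_0)\le f_c(x_0)<0$, so $b(x_0)<\infty$ by Lemma 3.1.

On a small closed ball around $x_0$, Dini's theorem shows that $g_c\ge f_c-Nk\to\infty$ uniformly as $c\downarrow0$. Also $-w_c\ge-k$. Lemma 3.2 with $h=-w_c$ therefore gives $w_c(x_0)=0$ for small $c$. Thus $b(x_0)>0$.

The sets $\{b<c\}=\{w_c>0\}$ are open, so $b$ is upper semicontinuous. For lower semicontinuity, let $0<c_0<c_1=b(x_0)$. We must show that $w_{c_0}$ vanishes near $x_0$.

We have $g_{c_1}(x_0)\ge0$ and $g_{c_0}-g_{c_1}\ge f_{c_0}-f_{c_1}>0$. By Lemma 3.1, there are $\delta,A,\rho_0>0$ such that, on $K=\overline B_{\rho_0}(x_0)\subset E$,

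$$g_{c_0}\ge\delta,\qquad g_{c_0}-g_{c_1}\ge\delta,\qquad w_{c_1}(x)\le A|x-x_0|^2 .$$

Put $\rho_n=2^{-n}\rho_0$ and $\eta=\varepsilon_0\delta/(4A)$. We claim that

$$w_{c_1}\ge(1+\eta)^nw_{c_0}\quad\text{on }\overline B_{\rho_n}(x_0).\tag{3.2}$$

This is true for $n=0$. If it is true for $n$, then on $\overline B_{\rho_n}(x_0)$

$$w_{c_1}-(1+\eta)^{n+1}w_{c_0}\ge-\eta w_{c_1}\ge-\varepsilon_0\delta\rho_{n+1}^2,\qquad(1+\eta)^{n+1}g_{c_0}-g_{c_1}\ge\delta .$$

Applying Lemma 3.2 in $B_{\rho_{n+1}}(z)$ for each $z\in\overline B_{\rho_{n+1}}(x_0)$ gives (3.2) for $n+1$.

For large $n$, (3.2) yields $w_{c_0}\le(1+\eta)^{-n}A\rho_n^2\le\varepsilon_0\delta\rho_{n+1}^2$ on $\overline B_{\rho_n}(x_0)$. A last application of Lemma 3.2, with $h=-w_{c_0}$, shows that $w_{c_0}=0$ on $B_{\rho_{n+1}}(x_0)$. ∎

### 3.2. Two properties of the paths

For a continuous function $\beta:E\to(0,\infty)$ and $c>0$, define

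$$M_t=\sup_{s\le t}\beta(X_s),\qquad\tau_c=\inf\{t\ge0:\beta(X_t)\ge c\},$$

$$\zeta_c=\zeta_c^\beta=\inf\{t>0:\beta(X_{t-})>c\ge\beta(X_t)\}.$$

When $\zeta_c$ is finite, it is one of the jump times $T_j$.

**Lemma 3.4.** *Let $\beta(x)>c$ and $\sigma=\inf\{t\ge0:\beta(X_t)\le c\}$. Then $\beta(X_\sigma)=c$ holds $\mathbb P_x$-a.s. on $\{\sigma<\zeta_c\}$.*

*Proof.* The entry times $\sigma_n$ into $\{\beta\le c+1/n\}$ increase to a limit $\sigma'\le\sigma$. On $\{\sigma<\zeta_c\}$ we have $\beta(X_{\sigma-})=c$. Hence $\sigma_n<\sigma$ and $c<\beta(X_{\sigma_n})\le c+1/n$ on this event. Quasi-left-continuity gives $\beta(X_{\sigma'})=c$, and so $\sigma'=\sigma$. ∎

Write $|\cdot|$ for Lebesgue measure, and let $P=\{c:|\{\beta=c\}|>0\}$. This set is countable. The next lemma says that $\beta(X)$ spends no time at its running supremum, except possibly at levels in $P$. Its first step is a variant of O'Malley's theorem on essential minima [22].

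**Lemma 3.5.** *For each $x\in E$, the following holds $\mathbb P_x$-a.s.: for Lebesgue-a.e. $t$, either $\beta(X_t)<M_t$ or $\beta(X_t)\in P$.*

*Proof.* Let $A$ be the Borel set of points $z$ at which $F_z=\{\beta<\beta(z)\}$ has Lebesgue density zero.

*Step 1: $A\setminus\beta^{-1}(P)$ is null.* Suppose not. Then there are $\rho_0>0$ and a measurable set $A'\subseteq A\setminus\beta^{-1}(P)$ of positive measure such that

$$|F_z\cap B_{2\rho}(z)|\le|B_\rho|/8\qquad\text{for all }z\in A',\ \rho\le\rho_0.$$

Choose a ball $B$ of radius $\rho\le\rho_0$ with $|A'\cap B|\ge|B|/2$. The distribution of $\beta$ on $A'\cap B$ has no atoms. So some $z\in A'\cap B$ satisfies $|F_z\cap A'\cap B|\ge|B|/4$. Since $B\subseteq B_{2\rho}(z)$, this is a contradiction.

*Step 2.* Define the event

$$\Gamma=\Big\{\lim_{h\downarrow0}\frac1h\int_0^h\mathbf 1_{\{\beta(X_t)<\beta(X_0)\}}\,dt=0\Big\}.$$

We show that $\mathbb P_z(\Gamma)>0$ implies $z\in A$. Blumenthal's law gives $\mathbb P_z(\Gamma)=1$, so

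$$\mathbb E_z\int_0^h\mathbf 1_{F_z}(X_t)\,dt=o(h).\tag{3.3}$$

For small $\rho$, put $B=B_{2\rho}(z)$ and $F=F_z\cap B_\rho(z)$. Let $U$ solve the constant-coefficient problem

$$-\tfrac12\operatorname{tr}(a(z)D^2U)=\mathbf 1_F\ \text{ in }B,\qquad U=0\ \text{ on }\partial B.$$

Then $U\in W^{2,q}(B)$ for all finite $q$ [17, Theorem 9.15]. Scaling to a ball of fixed size, the $W^{2,q}$ estimate and the positivity of the Green function give

$$|U|\le C\rho^2,\qquad|\nabla U|\le C\rho,\qquad\|D^2U\|_{L^d(B)}\le C\rho,\qquad U(z)\ge C^{-1}\rho^2\,|F|/|B_\rho| .$$

By Itô's formula, $U(z)=\mathbb E_zU(X_{\sigma_B-})-\mathbb E_z\int_0^{\sigma_B}\mathcal LU(X_t)\,dt$. The first term is $O(\rho^4)$, because $\mathbb P_z(\sigma_B=T_1)\le C\rho^2$. By (K), replacing $\mathcal L$ by $\frac12\operatorname{tr}(a(z)D^2)$ changes the second term by at most $C\rho^2\sup_B|a-a(z)|+C\rho^3$. Therefore, for every fixed $L>0$,

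$$U(z)\le\mathbb E_z\int_0^{\sigma_B}\mathbf 1_F(X_t)\,dt+o(\rho^2)\le\mathbb E_z\int_0^{L\rho^2}\mathbf 1_{F_z}(X_t)\,dt+\frac{\mathbb E_z\sigma_B^2}{L\rho^2}+o(\rho^2).$$

With (3.3), this gives $\limsup_{\rho\downarrow0}|F|/|B_\rho|\le C/L$. As $L$ is arbitrary, $z\in A$.

*Step 3.* Let $\Lambda=\{t:\beta(X_t)=M_t\}$. The function $t\mapsto\beta(X_t)$ is nondecreasing on $\Lambda$. By Lebesgue's density theorem, $\theta_t\omega\in\Gamma$ for a.e. $t\in\Lambda(\omega)$.

Step 2 and the Markov property give $\mathbb P_x(\theta_t^{-1}\Gamma,\ X_t\notin A)=0$ for each $t$. By Fubini's theorem, almost surely $X_t\in A$ for a.e. $t\in\Lambda$. Since $X$ spends no time in null sets, Step 1 completes the proof. ∎

### 3.3. The integral equation

For a continuous function $\beta:E\to(0,\infty)$, put

$$u_c^\beta(x)=\mathbb E_x\int_0^{\zeta_c^\beta}e^{-rt}f_c(X_t)\mathbf 1_{\{\beta(X_t)\le c\}}\,dt .$$

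This is well defined, and $|u^\beta_c|\le R|f_c|$.

**Theorem 3.6.** *Let Assumptions 2.1 and 2.2 hold. Then the free-boundary $b$ is the unique continuous function $\beta:E\to(0,\infty)$ such that*

$$\mathbb E_x\int_0^{\zeta^\beta_{\beta(x)}}e^{-rt}\big[p(X_t,\beta(x))-\kappa(X_t)\big]\mathbf 1_{\{\beta(X_t)\le\beta(x)\}}\,dt=0\qquad\text{for all }x\in E.\tag{3.4}$$

*If $N=0$, this is equation (1.4). Moreover, $v(x,c)=k(x)+u_c^b(x)$ for all $x\in E$ and $c>0$.*

*Proof.* **The function $b$ is a solution.** By Proposition 3.3, $b$ is positive, finite and continuous. Fix $x$, and put $c=b(x)$ and $\zeta=\zeta^b_c$. For $\varepsilon>0$, let $\sigma_0=0$ and

$$\sigma_n'=\inf\{t\ge\sigma_n:b(X_t)\ge c+\varepsilon\},\qquad\sigma_{n+1}=\inf\{t\ge\sigma_n':b(X_t)\le c\}.$$

These times tend to infinity, because $b(X)$ is càdlàg. By Lemma 3.4, $b(X_{\sigma_n})=c$ on $\{\sigma_n<\zeta\}$.

If $b(y)=c$, then (2.1) and the optimality of $D_{c+\varepsilon}$ give

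$$\mathbb E_y\int_0^{D_{c+\varepsilon}}e^{-rt}f_{c+\varepsilon}(X_t)\,dt=-w_{c+\varepsilon}(y)\le0=-w_c(y)\le\mathbb E_y\int_0^{D_{c+\varepsilon}}e^{-rt}f_c(X_t)\,dt .$$

Apply this at each $\sigma_n<\zeta$ and sum over $n$. With $J_t^\varepsilon=\sum_n\mathbf 1_{\{\sigma_n<\zeta,\ \sigma_n\le t<\sigma_n'\}}$, we obtain

$$\mathbb E_x\int_0^\infty e^{-rt}f_{c+\varepsilon}(X_t)J_t^\varepsilon\,dt\le0\le\mathbb E_x\int_0^\infty e^{-rt}f_c(X_t)J_t^\varepsilon\,dt.\tag{3.5}$$

For $t<\zeta$ we have $\mathbf 1_{\{b(X_t)\le c\}}\le J^\varepsilon_t\le\mathbf 1_{\{b(X_t)<c+\varepsilon\}}$. If $\zeta<\infty$ and $\varepsilon<b(X_{\zeta-})-c$, then every interval $[\sigma_n,\sigma'_n)$ that starts before $\zeta$ also ends before $\zeta$. In that case $J^\varepsilon_t=0$ for $t\ge\zeta$.

Hence $J^\varepsilon_t\to\mathbf 1_{\{t<\zeta,\ b(X_t)\le c\}}$ as $\varepsilon\downarrow0$. By dominated convergence, both sides of (3.5) tend to $u_c^b(x)$. So $u_c^b(x)=0$, which is (3.4).

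**Uniqueness.** Let $\beta$ be a positive continuous solution, and write $u_c=u_c^\beta$.

*Step 1: $u_c=0$ on $\{\beta\ge c\}$, for every $c>0$.* On $\{\beta=c\}$ this is (3.4). If $\beta(x)>c$, let $\sigma$ be as in Lemma 3.4. That lemma and the strong Markov property give

$$u_c(x)=\mathbb E_x\{e^{-r\sigma}u_c(X_\sigma);\ \sigma<\zeta_c\}=0.$$

*Step 2: whenever $c>\beta(x)$,*

$$\mathbb E_x\int_0^{\tau_c}e^{-rt}f(X_t,M_t)\,dt=0.\tag{3.6}$$

Put $c_0=\beta(x)$ and $\Phi=|f_{c_0}|+|f_c|$. For every level $l\in[c_0,c]$ we have $|f_l|\le\Phi$ and $|u_l|\le R\Phi$.

Choose finite sets $\Pi_1\subseteq\Pi_2\subseteq\dots\subseteq[c_0,c]$ that contain $c_0$ and $c$, and whose union is dense in $[c_0,c]$ and contains $P\cap[c_0,c]$. Define

$$\ell_t^n=\max\{l\in\Pi_n:\tau_l\le t\}.$$

Let $t<\tau_c$. Then $\ell^n_t\uparrow M_t$. If $\beta(X_t)<M_t$, then $\beta(X_t)\le\ell^n_t$ for large $n$. If $\beta(X_t)=M_t\in P$, then $\beta(X_t)=\ell^n_t$ for large $n$. So Lemma 3.5 shows that, almost surely,

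$$\text{for a.e. }t<\tau_c,\qquad\beta(X_t)\le\ell_t^n\ \text{ for all large }n.\tag{3.7}$$

It follows that the predictable set

$$\{(\omega,t):0<t\le\tau_c,\ \beta(X_{t-})>\ell^n_{t-}\text{ for all }n\}$$

almost surely has Lebesgue-null sections. The jump times have compensator $\lambda(X_t)dt$, so almost surely none of them lies in this set.

Let $\eta_n$ be the first jump time $T_j\le\tau_c$ with $\beta(X_{T_j-})>\ell^n_{T_j-}$, and let $\eta_n=\infty$ if there is none. The process $\ell^n$ increases with $n$, and a bounded time interval contains finitely many jumps. Therefore $\eta_n\to\infty$ a.s.

Now fix $n$ and write $\Pi_n=\{l_0<\dots<l_m\}$. For $i<m$, put

$$s_i=\tau_{l_i},\qquad s_i'=\tau_{l_{i+1}}\wedge\eta_n,\qquad\xi_i=s_i+\zeta_{l_i}\circ\theta_{s_i}.$$

On the event $\{s_i<s_i'\}\in\mathcal F_{s_i}$, the process $\ell^n$ equals $l_i$ on $[s_i,s_i')$. On the same event $\xi_i\ge s_i'$, by the definition of $\eta_n$. Step 1 and the strong Markov property give, on this event,

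$$0=e^{-rs_i}u_{l_i}(X_{s_i})=\mathbb E_x\Big\{\int_{s_i}^{s_i'}e^{-rt}f_{l_i}(X_t)\mathbf 1_{\{\beta(X_t)\le l_i\}}dt+e^{-rs_i'}u_{l_i}(X_{s_i'})\mathbf 1_{\{s_i'<\xi_i\}}\ \Big|\ \mathcal F_{s_i}\Big\}.$$

By Step 1 again, the last term vanishes if $s_i'=\tau_{l_{i+1}}$. It can be nonzero only if $s_i<\eta_n<\tau_{l_{i+1}}$, and this happens for at most one $i$. Summing over $i$ gives

$$\Big|\mathbb E_x\int_0^{\tau_c\wedge\eta_n}e^{-rt}f(X_t,\ell^n_t)\mathbf 1_{\{\beta(X_t)\le\ell_t^n\}}dt\Big|\le\mathbb E_x\{e^{-r\eta_n}R\Phi(X_{\eta_n})\}=\mathbb E_x\int_{\eta_n}^\infty e^{-rt}\Phi(X_t)\,dt .$$

The right-hand side tends to zero. By (3.7) and dominated convergence, (3.6) follows.

*Step 3: $\beta=b$.* Equation (3.6) is a stopped Bank–El Karoui equation, and we follow the uniqueness argument of [4, Theorem 1].

Let $c>\beta(x)$. Before $\tau_c$ we have $M_t\le c$, with strict inequality for small $t$. Since $f$ is strictly decreasing in the capacity, (3.6) gives $\mathbb E_x\int_0^{\tau_c}e^{-rt}f_c(X_t)dt<0$. So $w_c(x)>0$. This proves $b(x)\le\beta(x)$.

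Next let $\sigma$ be any stopping time, and again let $c>\beta(x)$. We have $M_{\sigma+t}\ge M_t\circ\theta_\sigma$. Applying (3.6) at the point $X_\sigma$ therefore gives

$$\mathbb E_x\Big\{\mathbf 1_{\{\sigma<\tau_c\}}\int_\sigma^{\tau_c}e^{-rt}f(X_t,M_t)\,dt\Big\}\le0.$$

Subtracting this from (3.6) and using $M_t\ge\beta(x)$, we get

$$\mathbb E_x\int_0^{\sigma\wedge\tau_c}e^{-rt}f(X_t,\beta(x))\,dt\ge\mathbb E_x\int_0^{\sigma\wedge\tau_c}e^{-rt}f(X_t,M_t)\,dt\ge0 .$$

As $c\uparrow\infty$ we have $\tau_c\uparrow\infty$, because $\beta(X)$ has locally bounded paths. Since $\sigma$ is arbitrary, (2.1) gives $w_{\beta(x)}(x)=0$. This proves $b(x)\ge\beta(x)$.

**The value function.** Take $\beta=b$, so that $\tau_c=D_c\le\zeta_c$. Step 1 and the strong Markov property at $D_c$ give

$$u^b_c(x)=\mathbb E_x\int_0^{D_c}e^{-rt}f_c(X_t)\,dt=-w_c(x)=v(x,c)-k(x).\qquad∎$$

**Remark 3.7.** Neither continuity of the candidates nor nondegeneracy can simply be omitted. If $N=0$ and we lower $b$ at one point, Step 1 shows that the new function still solves (1.4). For the degenerate process $X_t=x+t$ on $\mathbb R$, every positive, continuous, strictly increasing function solves (1.4). The killing at $\zeta$ is also needed, as Section 4.3 shows.

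## 4. Explicit results

In this section $k\equiv1$ and $\kappa\equiv r$.

### 4.1. One-dimensional diffusions

Let $E=(\underline x,\overline x)$ and $N=0$, and let Assumptions 2.1 and 2.2 hold. Let $\phi$ be the decreasing fundamental solution, normalized so that the Wronskian is $1$. Then $G_r(x,dy)=\psi(x\wedge y)\phi(x\vee y)\,m(dy)$ [5, Chapter II]. Define

$$I(x,c)=\int_{\underline x}^x\big[p(y,c)-r\big]\psi(y)\,m(dy).$$

By Assumption 2.2, $I$ is finite, continuous and strictly decreasing in $c$. It is positive for small $c$ and negative for large $c$. So $I(x,\cdot)$ has a unique zero $\beta_0(x)$, and $\beta_0$ is continuous.

Pointwise formulas of this type are known for monotone problems [1, 20]. See also [3] for stopping problems that depend linearly on a parameter.

**Proposition 4.1.** *In this setting:*

1. *A positive Borel function solves (1.2) if and only if it equals $\beta_0$ almost everywhere.*
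2. *The free-boundary $b$ solves (1.2) if and only if $\beta_0$ is nondecreasing, and in that case $b=\beta_0$.*
3. *If $p(\cdot,c)$ is nondecreasing for every $c$, then $\beta_0$ is nondecreasing.*

*Proof.* Consider $X$ and its running supremum at an independent exponential time of rate $r$. As recalled in [15, proof of Theorem 3.11], their joint law is

$$r\,\psi(x)\psi(y)\psi(z)^{-2}\,m(dy)\,s(dz),\qquad z\ge x\vee y .$$

This law has total mass one. Hence (1.2), written for a function $\beta$, is equivalent to

$$\int_x^{\overline x}I(z,\beta(z))\,\psi(z)^{-2}s(dz)=0\qquad\text{for all }x.$$

Part 1 follows by differentiation. The same law shows that the hitting time $S_z$ of a point $z>x$ satisfies

$$\mathbb E_x\int_0^{S_z}e^{-rt}f_c(X_t)\,dt=\psi(x)\int_x^zI(y,c)\,\psi(y)^{-2}s(dy).\tag{4.1}$$

For part 2, suppose first that $\beta_0$ is nondecreasing, and let $c=\beta_0(x)$. Then $\{\beta_0\le c\}=(\underline x,x]\cup J$, where $J=\{y>x:\beta_0(y)=c\}$ is a possibly empty interval. On $J$ we have $I(\cdot,c)=0$, so $f_c=0$ a.e. there. The left-hand side of (1.4) for $\beta_0$ is thus $\phi(x)I(x,c)=0$. Theorem 3.6 gives $b=\beta_0$.

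Conversely, suppose that $b$ solves (1.2). Then $b=\beta_0$, by part 1 and continuity. Assume that $\beta_0(x_1)>\beta_0(z)$ for some $x_1<z$. Let $x$ be the last maximum point of $\beta_0$ on $[x_1,z]$, and put $c=\beta_0(x)$. Then $I(\cdot,c)<0$ on $(x,z]$, so (4.1) gives $w_c(x)>0$. This contradicts $c=b(x)$.

For part 3, let $c=\beta_0(x)$. Since $I(x,c)=0$ and $f_c$ is nondecreasing, $f_c\ge0$ on $[x,\overline x)$. Hence $I(z,c)\ge0$, that is $\beta_0(z)\ge c$, for all $z>x$. ∎

A nondecreasing function that equals the continuous function $\beta_0$ almost everywhere equals it everywhere. Proposition 4.1 therefore contains [15, Theorem 3.11] for non-explosive diffusions.

### 4.2. A periodic operating profit

Let $X$ be a standard Brownian motion on $\mathbb R$, let $r=1/2$, and let $p(x,c)=(2-\cos x)/(4\sqrt c)$. Then $G_r(x,dy)=e^{-|x-y|}dy$.

**Proposition 4.2.** *The free-boundary is even and $2\pi$-periodic, with $b(0)=1/4$ and*

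$$b(x)=\Big(1-\frac{\cos x+\coth x\,\sin x}{4}\Big)^2,\qquad0<x\le\pi .$$

*Proof.* Call this function $\beta$. For $0<x\le\pi$, the number $2\sqrt{\beta(x)}$ is the average of $2-\cos y$ over $[0,x]$ with weight $\cosh y$. So $\beta$ is continuous, and it is strictly increasing on $[0,\pi]$.

Let $x\in[0,\pi]$ and $c=\beta(x)$. Then $\int_{-x}^xe^{\pm y}f_c(y)\,dy=0$. The set $\{\beta\le c\}$ is the union of the intervals $[2\pi j-x,2\pi j+x]$, $j\in\mathbb Z$. The potential of $f_c$ restricted to any one of these intervals vanishes outside the interior of that interval. Hence (1.4) holds at every point of $\{\beta=c\}$, and Theorem 3.6 applies. ∎

This example shows that a single level does not determine the solution. At $c=1$ we have $f_1(y)=-\frac14\cos y$. Let $h$ be any of the infinitely many positive roots of $\tan h=-\tanh h$. Then

$$\int_{-h}^{h}f_1(y)\,G_r(x,dy)=0\qquad\text{for all }|x|\ge h.$$

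So every such interval $(-h,h)$ solves the single-level Green equation of [8]. None of them is the continuation set $\{b<1\}$, which is periodic.

### 4.3. A Cobb–Douglas profit with $d$ factors and jumps

Let $\lambda\ge0$ be a constant. Suppose that $X$ follows $dX_t=\frac14(r+\lambda)X_t\,dt+dW_t$ in $\mathbb R^d$ and is reset to the origin at rate $\lambda$. Let

$$p(x,c)=\Big(\gamma_0+\sum_{i=1}^d\gamma_ix_i^2\Big)c^{-\alpha},\qquad\gamma_0,\dots,\gamma_d>0,\quad0<\alpha<1 .$$

We have $\frac d{dt}\mathbb E|X_t|^2=\frac12(r-\lambda)\mathbb E|X_t|^2+d$, so Assumptions 2.1 and 2.2 hold. For $z>0$, consider the system

$$m_i\Big(1+\frac{\lambda+4m_i}{r+2m}\Big)=\frac{\gamma_i}{z}\quad(1\le i\le d),\qquad m=\sum_{i=1}^dm_i.\tag{4.2}$$

**Proposition 4.3.** *System (4.2) has a unique positive solution $(m_i(z))_{i\le d}$. For $x\ne0$, the equation $\sum_im_i(z)x_i^2=1$ has a unique root $z(x)$. With $z(0)=0$, the free-boundary is*

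$$b(x)=\Big(\frac{\gamma_0+z(x)}{r}\Big)^{1/\alpha}.$$

*Proof.* First treat $m>0$ as a free parameter. The $i$th equation has one positive root $m_i(z,m)$, which increases strictly in $m$ and decreases strictly in $z$. Substituting $m_i=t_im$ shows that $t_i$ decreases strictly from $\infty$ to $0$ as $m$ runs over $(0,\infty)$.

So the condition $\sum_it_i=1$ determines a unique $m(z)$, which is continuous and decreasing. Each $m_i(z)$ is then continuous and strictly decreasing. Also $\gamma_i/(3+\lambda/r)\le z\,m_i(z)\le\gamma_i$. Hence $z(x)$ is well defined and continuous, including at the origin.

Let $\beta$ be the function in the statement. Equation (3.4) is trivial at $x=0$, since $\{\beta\le\beta(0)\}=\{0\}$ is a null set. Fix $c>\beta(0)$, and put $z=rc^\alpha-\gamma_0$ and $Q(x)=\sum_im_i(z)x_i^2$. Then $\{\beta\le c\}=\{Q\le1\}$. Define

$$U=-\frac{z\,c^{-\alpha}}{r+2m}\big((1-Q)^+\big)^2\in C^{1,1}(\mathbb R^d).$$

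A direct computation gives

$$(r+\lambda-\mathcal L)(1-Q)^2-\lambda=r+2m-\sum_im_i(r+\lambda+2m+4m_i)x_i^2 .$$

By (4.2), it follows that

$$(r+\lambda-\mathcal L)U-\lambda U(0)\mathbf 1_{\{Q\le1\}}=f_c\mathbf 1_{\{Q\le1\}}\quad\text{a.e.}\tag{4.3}$$

The time $\zeta^\beta_c$ is the first reset from $\{Q>1\}$. So Itô's formula and (4.3) give $U=u^\beta_c$. Since $U=0$ on $\{\beta=c\}$, the function $\beta$ solves (3.4), and Theorem 3.6 gives $\beta=b$. ∎

Equation (4.3) also gives $R(f_c\mathbf 1_{\{Q\le1\}})=U+\lambda U(0)R\mathbf 1_{\{Q>1\}}$. When $\lambda>0$, this is strictly negative on $\{b=c\}$. Thus, in the presence of jumps, equation (1.3) is in general false without the killing at $\zeta$.
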